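# INTEGER SOLUTIONS OF THE MATRIX PROBLEM OF LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The "matrix" problem of Gale, Kuhn, and Tucker [1951] asks for a maximal $p\times q$ matrix $D$, given a constraint matrix $A$, a matrix $B$ of $q$ right-hand sides, and a matrix $C$ of $p$ objectives. For $p=q=1$, $D$ is the value of an ordinary linear program, and it is an integer for all solvable integer data exactly when $A$ is totally unimodular [Hoffman and Kruskal, 1956]. This paper asks when the matrix problem, with integer data, has an *integer* solution.

The main result concerns "regular" problems, those whose feasible weights have nonempty interior. All regular problems with a given $A$, $p$, $q$ have integer solutions if, and only if, no submatrix of $A$ loses $\min(p,q)$ or more in rank when reduced modulo a prime. For the incidence matrix of a graph, this means that the graph does not contain $\min(p,q)$ vertex-disjoint odd cycles. For an individual problem we prove a local–global principle, valid on each face along which both weights can change direction. We also show that the existence of an integer solution is NP-complete, already for $p=q=2$.

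## 1. NOTATION AND PREPARATORY LEMMAS

Vectors are columns, and a prime marks a transpose. The inequalities $\geqq$ and $>$ are read entry by entry. The letter $\ell$ always stands for a prime number. An integer vector is *primitive* if no prime divides all its components. A positive integer $N$ is *a denominator* of $D$ if $ND$ is an integer matrix. A *cone* is a set closed under multiplication by positive scalars.

A nonsingular integer matrix $A_0$ of order $k$ has a Smith form

$$A_0=P\,\mathrm{diag}(s_1,\dots,s_k)\,Q,$$

with $P$, $Q$ unimodular. We list the positive integers $s_i=s_i(A_0)$ **largest first**, so that $s_{i+1}$ divides $s_i$, and we put $s_i=1$ for $i>k$. The empty matrix counts as nonsingular. The number of $s_i$ divisible by $\ell$ is the nullity of $A_0$ modulo $\ell$.

The *defect* of an integer matrix $A$ is the largest number of factors $s_i>1$ possessed by a nonsingular submatrix. Equivalently, it is the largest loss of rank suffered by any submatrix modulo any prime. Defect zero is total unimodularity.

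Three lemmas supply the arithmetic needed below.

LEMMA 1: *If $y$, $v$ are primitive and $z$, $w$ are integer vectors with $v'z=w'y$, then $Dy=z$ and $D'v=w$ for some integer matrix $D$.*

PROOF: Choose integer vectors $j$, $h$ with $j'y=1$ and $v'h=1$, and put

$$D=zj'+hw'-(v'z)\,hj'.$$

Then $Dy=z+(w'y-v'z)h=z$ and $v'D=w'$.

This adapts the formula that Gale, Kuhn, and Tucker use when $v'z=0$, in the proof of their Theorem 4. Their $j$ and $h$ are vectors of ones.

LEMMA 2: *Let a lattice $\Lambda$ span the real space $W$, and let $\pi:W\to\mathbb R^q$ be a linear map of rank at least two with $\pi(\Lambda)\subset\mathbb Z^q$. Let $g$ be the greatest common divisor of all components of all vectors of $\pi(\Lambda)$. Then every nonempty open cone in $W$ contains a point $\lambda\in\Lambda$ for which $\pi(\lambda)/g$ is primitive.*

PROOF: The Smith form gives bases $e_i$ of $\Lambda$ and $f_i$ of $\mathbb Z^q$ such that $\pi(e_i)=gd_if_i$ for $i$ up to the rank and $\pi(e_i)=0$ thereafter. Here $d_1=1$ and $d_2\ne0$. Choose a lattice point $\mu=\sum\mu_ie_i$ in the cone with $\mu_2\ne0$, and put

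$$\lambda=t\mu+e_1,$$

where $t$ is a positive multiple of $d_2\mu_2$ so large that $\lambda$ lies in the cone. In the basis $f_i$, the first two coordinates of $\pi(\lambda)/g$ are $t\mu_1+1$ and $td_2\mu_2$. A prime dividing the second divides $t$, and therefore does not divide the first.

LEMMA 3: *Let $M=Z+R$ have $q$ columns, where $Z$ is an integer matrix and $R$ is a rational matrix of rank less than $q$. Then every nonempty open cone in $\mathbb R^q$ contains a primitive $y$ for which $My$ is an integer vector.*

PROOF: If $R=0$, rescale any nonzero rational point of the cone. Otherwise $q\geqq2$. The integer vectors $y$ with $My$ integral form a lattice of rank $q$, which contains a primitive null vector of $R$. Apply Lemma 2 to this lattice, with $\pi$ the identity and $g=1$.

## 2. INTEGER PROBLEMS

A *program* is a triple of integer matrices $A$, $B$, $C$, of sizes $m\times n$, $m\times q$, $p\times n$. Throughout,

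$$r=\min(p,q).$$

A real $p\times q$ matrix $D$ may have either of the following properties:

(1) $Cx\geqq Dy$ and $Ax\leqq By$ for some $x\geqq0$, $y>0$;

(2) $B'u\leqq D'v$ and $A'u\geqq C'v$ for some $u\geqq0$, $v>0$.

Gale, Kuhn, and Tucker [1951, Theorems 2 and 3] prove that three conditions are equivalent: $D$ is maximal among real matrices with property (1); $D$ is minimal among those with property (2); $D$ has both properties. We call such a $D$ a *solution*. By their Theorem 4, a solution exists exactly when the cones of *feasible weights*

$$Y=\{y>0: Ax\leqq By\text{ for some }x\geqq0\},\qquad V=\{v>0:A'u\geqq C'v\text{ for some }u\geqq0\}$$

are nonempty. We call the program *regular* if both cones have interior points. This holds, for instance, if $Ax<By$ and $A'u>C'v$ can be satisfied with $x,u\geqq0$ and $y,v>0$.

PROBLEM I: *To find a solution whose entries are integers or, more generally, one with a prescribed denominator $N$.*

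Such a matrix must be maximal among real matrices, not merely among integer ones. By Theorem 6 of the same paper, we are asking for integers with which to fill the last block of the game $\begin{bmatrix}A&-B\\-C&D\end{bmatrix}$, so that the game is fair and has optimal strategies using every row and column of that block.

Two observations will be used repeatedly. First, (1) and (2) together give

$$v'Cx\geqq v'Dy\geqq u'By\geqq u'Ax\geqq v'Cx.$$

Hence

(3) $Cx=Dy$, $B'u=D'v$, and $x$, $u$ are optimal for the scalar program $\max\{v'Cx:Ax\leqq By,\ x\geqq0\}$ and its dual.

Second, for rational $D$, the conditions in (1) and (2) are homogeneous linear inequalities with rational coefficients. So $y$ and $v$ may be taken primitive.

Earlier work treats the scalar case. Hoffman and Kruskal [1956] characterize total unimodularity by integer vertices, and Edmonds and Giles [1977] relate integer vertices to integer values. Appa and Kotnyek [2004] extend the characterization to vertices with denominator $N$; see also Ekbatani, Natura, and Végh [2021]. Their condition is that $s_1(A_0)$ divide $N$ for every nonsingular submatrix $A_0$. Here $s_1$ is the exponent of the group $\mathbb Z^k/A_0\mathbb Z^k$ of Gomory [1965]. Smith forms also enter the work of Abdi, Cornuéjols, Guenin, and Tunçel [2021] on dyadic solutions. I know of no previous treatment of Problem I. Theorem 4 below shows that it is governed by $s_r$, the known characterization being the case $r=1$.

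## 3. DUALITY

We begin with a single program, not necessarily regular. Introduce the polyhedral cones

$$K=\{(y,z): y\geqq0,\ Ax\leqq By,\ z\leqq Cx\text{ for some }x\geqq0\},$$

$$K^*=\{(v,w): v\geqq0,\ A'u\geqq C'v,\ B'u\leqq w\text{ for some }u\geqq0\}.$$

By Farkas' lemma they are dual under the pairing $w'y-v'z$. To each face $F$ of $K$ corresponds the face $F^*$ of $K^*$ that annihilates it. The linear spans of $F$ and $F^*$ are annihilators of each other.

We say that $F$ *carries* $D$ if

$$(y,Dy)\in F\quad\text{and}\quad(v,D'v)\in F^*\qquad\text{for some }y>0,\ v>0.$$

A matrix carried by a face has properties (1) and (2). Conversely, a solution is carried by the face of $K$ on which $(v,D'v)$ vanishes.

Call $F$ *efficient* if it contains a point with $y>0$ and $F^*$ contains a point with $v>0$. Call it *wide* if, in addition, the $y$-parts of $F$ and the $v$-parts of $F^*$ each span a space of dimension at least two.

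For an efficient face, let $\Lambda$ and $\Lambda^*$ be the lattices of integer points in the spans of $F$ and $F^*$. Let $g$ be the greatest common divisor of the $y$-components of all points of $\Lambda$. Let $g^*$ be that of the $v$-components of all points of $\Lambda^*$.

THEOREM 1: *A wide face carries a solution with denominator $N$ if, and only if, $g$ and $g^*$ both divide $N$.*

PROOF: Suppose that $F$ carries $D$, with denominator $N$. The faces being rational, we may take $y$ and $v$ primitive. Then $(Ny,NDy)\in\Lambda$, so $g$ divides $N$. In the same way $g^*$ divides $N$.

Conversely, suppose that both divide $N$. Every point in the relative interior of $F$ has $y>0$. By Lemma 2 this relative interior contains an integer point whose $y$-part is $g$ times a primitive vector. Dividing by $g$, we obtain $(y,z)\in F$ with $y>0$ primitive and $Nz$ integral. Likewise we obtain $(v,w)\in F^*$ with $v>0$ primitive and $Nw$ integral. Since $v'z=w'y$, Lemma 1 applies to $Nz$ and $Nw$, and gives a matrix $D$ with denominator $N$ such that $Dy=z$, $D'v=w$. This proves Theorem 1.

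COROLLARY (local–global principle): *A wide face carries an integer solution if, and only if, for each prime $\ell$ it carries a solution with a denominator not divisible by $\ell$.*

*Remark:* The principle fails for vector problems, which have no wide faces. Take $q=1$, $C$ the identity of order two, and the constraints $x_1+x_2\leqq y$, $2x_1\leqq y$, $3x_2\leqq2y$. The solutions form the segment from $(\tfrac13,\tfrac23)'$ to $(\tfrac12,\tfrac12)'$. They are all carried by one face, and none is integral.

The number $g$ comes from property (1), and $g^*$ from property (2). The two are related as follows.

THEOREM 2 (duality theorem): *For an efficient face, $g^*=1$ if $\dim F<p$; $g=1$ if $\dim F>p$; and $g=g^*$ if $\dim F=p$.*

PROOF: Complete a basis of $\Lambda$ to a basis of $\mathbb Z^{p+q}$ and pass to the dual basis. This shows that the reductions $\bar\Lambda$, $\bar\Lambda^*$ modulo any $N>1$ are annihilators of each other, and that $\bar\Lambda$ has $N^{\dim F}$ elements.

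Let $S$ be the subgroup $y=0$ of $(\mathbb Z/N\mathbb Z)^{p+q}$. It has $N^p$ elements, and its annihilator is the subgroup $v=0$. Thus $N$ divides $g$ exactly when $\bar\Lambda\subset S$, and $N$ divides $g^*$ exactly when $\bar\Lambda\supset S$. The first inclusion requires $\dim F\leqq p$, and the second requires $\dim F\geqq p$. When $\dim F=p$, each says that $\bar\Lambda=S$. This proves Theorem 2.

## 4. EXISTENCE

We now relate denominators to the matrix $A$ alone. Let $A_0$ be a nonsingular submatrix, with rows $I$ and columns $J$. Write $B_I$ and $C_J$ for the corresponding rows of $B$ and columns of $C$. The *basic vectors* belonging to weights $y$, $v$ are given by

$$x_J=A_0^{-1}B_Iy,\qquad u_I'=v'C_JA_0^{-1},$$

all other components being zero. They satisfy

$$Cx=My,\qquad B'u=M'v,\qquad\text{where }M=C_JA_0^{-1}B_I.$$

Call $A_0$ *persistent* if its basic vectors satisfy $x\geqq0$, $Ax\leqq By$, $u\geqq0$, $A'u\geqq C'v$ for all $y$ and $v$ in some nonempty open cones $Y_0$ and $V_0$ of positive vectors. In that case

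(4) every $D$ with $Dy=My$ and $D'v=M'v$, for some $y\in Y_0$ and $v\in V_0$, is a solution.

Every regular program has a persistent submatrix. Indeed, for $(y,v)\in Y\times V$ the scalar program in (3) has a basis that is both primal and dual feasible. The pairs $(y,v)$ for which a given basis is so form a product of two closed cones. Finitely many such products cover $Y\times V$, so one of them contains an open subset of $Y\times V$.

Finally, $s_iA_0^{-1}=Q^{-1}\mathrm{diag}(s_i/s_1,\dots,s_i/s_k)P^{-1}$, and at most $i-1$ of these diagonal entries fail to be integers. Therefore

(5) $s_iM$ is the sum of an integer matrix and a rational matrix of rank less than $i$.

THEOREM 3 (existence theorem): *(a) A regular program has a solution with denominator $s_r(A_0)$, where $A_0$ is any persistent submatrix.*

*(b) Given $A$, $p$, $q$, and a nonsingular submatrix $A_0$ of order at least $r$, there is a regular program $A$, $B$, $C$ in which every denominator of every rational solution is divisible by $s_r(A_0)$.*

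PROOF: (a) Put $N=s_r(A_0)$. By (5), Lemma 3 applies both to $NM$ and to $NM'$. It gives primitive $y\in Y_0$ and $v\in V_0$ such that $z=NMy$ and $w=NM'v$ are integral. Clearly $v'z=w'y$. By Lemma 1 there is a matrix $D$ with denominator $N$ such that $Dy=My$ and $D'v=M'v$. By (4), it is a solution.

(b) Let $E_1$ and $E_2$, of sizes $k\times q$ and $p\times k$, have ones in the first $r$ diagonal positions and zeros elsewhere. Writing $\mathbf 1$ for a matrix of ones of the appropriate size, put

$$B_I=PE_1+\theta A_0\mathbf 1,\qquad C_J=E_2Q+\theta\,\mathbf 1A_0.$$

Take the integer $\theta$ so large that $A_0^{-1}B_I>0$ and $C_JA_0^{-1}>0$. Multiplying out shows that

(6) $M$ differs by an integer matrix from the $p\times q$ diagonal matrix with entries $1/s_1,\dots,1/s_r$.

Now take the remaining entries of $B$ so large, and those of $C$ so negative, that for all $y>0$, $v>0$ the basic vectors satisfy the remaining constraints strictly. The program is then regular. Moreover, $x_J>0$ and $u_I>0$, so complementary slackness shows that the basic vectors are the only optimal vectors of the scalar program and its dual.

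Let $D$ be a solution with denominator $N$, and take $y$, $v$ primitive. By (3), $Dy=My$ and $D'v=M'v$. Suppose that $q=r$. Since $NMy$ is integral, (6) shows that $s_i$ divides $Ny_i$ for every $i\leqq q$. Hence $s_r$ divides every $Ny_i$, and so it divides $N$. If $p=r$, argue with $v$ instead. This proves Theorem 3.

The two parts combine into the main result.

THEOREM 4 (integrality theorem): *Fix an integer matrix $A$ and positive integers $p$, $q$, $N$. Every regular program $A$, $B$, $C$ has a solution with denominator $N$ if, and only if, $s_r(A_0)$ divides $N$ for every nonsingular submatrix $A_0$. In particular, every such program has an integer solution if, and only if, the defect of $A$ is less than $\min(p,q)$.*

COROLLARY 1: *Let $A$ be the vertex–edge incidence matrix of a graph. Every regular program $A$, $B$, $C$ has an integer solution if, and only if, the graph does not contain $\min(p,q)$ vertex-disjoint odd cycles.*

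PROOF: The required Smith forms are known [Grossman, Kulkarni, and Schochetman, 1995], and the argument is short. In a nonsingular submatrix, pivot on any 1 that is alone in its row or column, and delete that row and column. This does not change the factors $s_i>1$. When no such 1 remains, every row and column contains exactly two ones. We are left with the incidence matrix of vertex-disjoint cycles, which are odd by nonsingularity. Each has determinant $\pm2$ and contributes one factor 2. Conversely, any family of vertex-disjoint odd cycles gives such a submatrix. So the defect is the size of the largest such family.

COROLLARY 2: *A regular program has an integer solution if $A$ can be made totally unimodular by deleting fewer than $r$ rows and columns in all.*

PROOF: The deletions lower the rank of a submatrix by less than $r$. What remains has the same rank modulo every prime as over the rationals. So the defect is less than $r$.

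COROLLARY 3: *If no minor of $A$ exceeds $\Delta\geqq1$ in absolute value, every regular program $A$, $B$, $C$ has a solution with a denominator at most $\Delta^{1/r}$.*

PROOF: We have $s_r^{\,r}\leqq s_1\cdots s_r\leqq\Delta$, so Theorem 3(a) applies.

By Theorem 3(b), the bound in Corollary 3 is attained when $A$ is a positive integer multiple of the identity of order $r$.

*Remark:* Regularity cannot simply be omitted. Take one variable $x$, two objectives both equal to $x$, and the constraints $2x\leqq y_1$, $0\leqq y_1-y_2$, $0\leqq y_2-y_1$. The defect is 1 and $r=2$. Yet every solution has both row sums equal to $\tfrac12$.

Theorem 3(a) involves only one submatrix. For this reason integer solutions are the rule when $r\geqq2$, however large $A$ may be.

THEOREM 5: *Fix $m$, $n$, $p$, $q$, with $r\geqq2$. Among the regular programs with entries in $[-T,T]$, the proportion having no integer solution has upper limit at most $2^{2-r^2}$ as $T\to\infty$.*

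PROOF: Regularity and persistence make sense for real data. Divide the regular real triples into classes according to their first persistent submatrix, in some fixed order of the pairs $(I,J)$. Each class is a semialgebraic cone. Its integer points in $[-T,T]$ are therefore asymptotically equidistributed among the residue classes to any fixed modulus, or negligible if it has volume zero. The total volume is positive, since $A>0$, $B>0$ implies regularity.

Consider a class whose submatrix $A_0$ has order $k$. By Theorem 3(a), a program in this class can lack an integer solution only if $k\geqq r$ and $A_0$ has nullity at least $r$ modulo some $\ell$. Modulo $\ell$ there are at most $c_\ell\,\ell^{r(k-r)}$ subspaces of dimension $r$, where $c_\ell=\prod_{i\geqq1}(1-\ell^{-i})^{-1}$. A random matrix annihilates a given one with probability $\ell^{-rk}$. So the prime $\ell$ accounts for a proportion at most $c_\ell\,\ell^{-r^2}$. Now $c_2<3.5$, $c_\ell<1.8$ for odd $\ell$, and $\sum_{\ell\geqq3}(2/\ell)^4<\tfrac14$. Hence

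$$\sum_\ell c_\ell\,\ell^{-r^2}<4\cdot2^{-r^2}.$$

It remains to show that large primes contribute negligibly. We use the sieve of Ekedahl [1991], in the form of Poonen and Stoll [1999, Lemma 21]: for two relatively prime integer polynomials, the integer points at which their values share a prime factor greater than $\ell_0$ have upper density tending to zero as $\ell_0\to\infty$. Apply this to two distinct minors of order $k-1$ of $A_0$. Both vanish modulo $\ell$ when the nullity is at least two. This proves Theorem 5.

Densities for the Smith form of a single random matrix were computed by Wang and Stanley [2017].

## 5. PROGRAMMING AND SATISFIABILITY

For $p=q=1$, the integer case of Problem I is settled by solving one linear program. In general it is a system of bilinear inequalities in integer unknowns, so that even its decidability needs an argument.

THEOREM 6: *Deciding whether a program has an integer solution is NP-complete. It remains so for regular programs with $p=q=2$.*

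PROOF: We first prove membership in NP. Call a vector or matrix *small* if its binary length is bounded by a polynomial in that of the program. Properties (1) and (2) can be tested by linear programming, so it suffices to produce a small integer solution whenever there is an integer solution.

Let $F$ carry the integer solution $D$, with $y$, $v$ primitive. The cones $K$ and $K^*$, and hence their faces, are generated by small integer vectors [Schrijver, 1986, Chapter 10]. By Carathéodory's theorem, $(y,Dy)$ lies in the relative interior of a cone $F_0\subset F$ spanned by linearly independent small generators. We claim that $F_0$ contains a small integer point whose $y$-part is positive and primitive. There are two cases.

- Suppose that the $y$-parts of $F_0$ span one dimension. Then $y$ is small, being the primitive vector along the $y$-part of a generator. The system $(y,z)\in F_0$ has an integer solution $z$, and therefore a small one [Schrijver, 1986, Chapter 17].
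- Otherwise apply Lemma 2 to the integer points of the span of $F_0$. Here $g=1$, because of the point $(y,Dy)$. The bases in the proof of that lemma can be taken small [Kannan and Bachem, 1979]. For $\mu$ take the sum of the generators, repeating one of them if necessary to make $\mu_2\neq0$. Then a small $t$ suffices.

The same argument applies to $F^*$. The formula of Lemma 1 now gives a small integer solution.

To prove hardness we hide a satisfiability problem among the linear pieces of a parametric program. This general idea occurs in Disser and Skutella [2015]. The iterated tent map used to create the pieces is also a familiar device [Yarotsky, 2017].

Take a formula in variables $\xi_1,\dots,\xi_\nu$, with three literals in each clause. Put $L=4\nu+1$, $\sigma=y_1+y_2$, and $x_0=y_1$. Impose the constraints

$$0\leqq x_k\leqq\min(2x_{k-1},\,2\sigma-2x_{k-1}),\qquad k=1,\dots,L.$$

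Let $x^*$ be the point at which all the upper bounds are attained. Give the literal $\xi_i$ the value $x_{4i}$, and its negation the value $\sigma-x_{4i}$. Let $t(x)$ be the largest of the following linear forms: the zero form; $16x_{4i+1}-2\sigma$, for each $i$; and $3\sigma-4S$ for each clause, where $S$ is the sum of the values of its literals. Define

$$h(y)=\max_x\Big[48\sum_{k=1}^L8^{L-k}x_k-\max\big(2t(x),\,y_1+t(x)\big)\Big].$$

After introducing one variable for the inner maximum, we have $h(y)=\max\{c'x:A_1x\leqq B_1y,\ x\geqq0\}$, with integer data of polynomial size.

The maximum is attained at $x^*$. To see this, let $\varepsilon_k\geqq0$ be the slack in the $k$th upper bound, and put $\delta_k=x_k-x_k^*$. Then $|\delta_k+\varepsilon_k|\leqq2|\delta_{k-1}|$, so by induction

$$|\delta_k|\leqq\sum_{j\leqq k}2^{k-j}\varepsilon_j,\qquad \delta_k\leqq-\varepsilon_k+\sum_{j<k}2^{k-j}\varepsilon_j.$$

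Consequently

$$48\sum_k8^{L-k}\delta_k\leqq-32\sum_j8^{L-j}\varepsilon_j\leqq-32\max_k|\delta_k|.$$

The inner maximum changes by at most $32\max_k|\delta_k|$, so no $x$ does better than $x^*$.

Now form the program with nonnegative variables $x$, $a_1$, $a_2$, constraints

$$2A_1x\leqq B_1y,\qquad2a_1\leqq y_1,\qquad2a_2\leqq y_2,$$

and objectives $a_1+c'x$ and $a_2+c'x$. For all $y>0$, $v>0$, the scalar program has an optimum, at which the two objectives equal $\tfrac12(y_1+h(y))$ and $\tfrac12(y_2+h(y))$. In particular the program is regular.

*Suppose that the formula is unsatisfiable.* Then $t(x^*)\geqq\sigma$ for every $y>0$. For otherwise each $x^*_{4i+1}<3\sigma/16$, so that each $x^*_{4i}$ lies within $3\sigma/32$ of $0$ or $\sigma$. Also each clause has $S>\sigma/2$, and rounding would give a satisfying assignment. Thus the inner maximum is $2t(x^*)$, and $h(y)$ is even for every integer $y>0$. By (3), an integer solution would give a primitive $y$ with $y_1+h(y)$ and $y_2+h(y)$ both even. This is impossible.

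*Suppose that the formula is satisfiable.* The fourth iterate of the tent map $s\mapsto\min(2s,2-2s)$ carries each of $[0,\tfrac1{16}]$ and $[\tfrac{15}{16},1]$ linearly onto $[0,1]$. Hence there is an interval of ratios $y_1/\sigma$ on which every $x^*_{4i}/\sigma$ lies in the first or second of these intervals, according as $\xi_i$ is false or true in a satisfying assignment. There $t(x^*)=0$. On a smaller interval all the $x_k^*$ are integer linear forms in $y$. So, on an open cone $Y_0$,

$$h(y)=\beta_1y_1+\beta_2y_2,\qquad\beta_1\text{ odd},\quad\beta_2\text{ even}.$$

On this cone the optimal vector of objectives is $My$, where

$$M=\frac12\begin{bmatrix}1+\beta_1&\beta_2\\ \beta_1&1+\beta_2\end{bmatrix}.$$

Given $v>0$, let $u$ be dual optimal at a point of $Y_0$. Then $u'By\geqq v'My$ throughout $Y_0$, with equality at that point, and so $B'u=M'v$. Thus (4) holds, with $V_0$ the positive quadrant. The first row of $M$ is integral, so $M$ differs from an integer matrix by a matrix of rank one. Lemmas 3 and 1 now give an integer solution, as in Theorem 3(a). This proves Theorem 6.

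## 6. PROBLEMS WITH PRESCRIBED ENTRIES

When the defect is small, most entries of an integer solution can be dictated in advance. Regard the $p$ rows and $q$ columns of $D$ as the vertices of a bipartite graph $G$, whose edges are the entries left free.

PROBLEM II: *To find an integer solution that agrees with a given integer matrix $E$ in all positions outside $G$.*

THEOREM 7: *Let a regular program have a constraint matrix of defect at most $\delta$, where $\delta<r$. Suppose that $G$ is 2-connected, and remains connected whenever at most $\delta$ rows and at most $\delta$ columns are deleted together. Then Problem II is solvable for every $E$.*

PROOF: Take a persistent submatrix. By (5), $M=Z+R$, with $Z$ integral and $R$ of rank at most $\delta$. Let $N$ be a denominator of $R$.

We first choose the weights. The integer null vectors of $R$ form a direct summand of $\mathbb Z^q$, of rank at least $q-\delta$. Its reduction modulo any $\ell$ has dimension at least $q-\delta$, and so contains a vector with at most $\delta$ zero components. By the Chinese remainder theorem, there is one integer null vector $y^0$ such that each prime factor of $N$ divides at most $\delta$ of its components. Choose $v^0$ in the same way for $R'$.

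Next choose $y\in Y_0$ and $v\in V_0$, congruent to $y^0$ and $v^0$ modulo $N$, so that no prime $\ell\nmid N$ divides two of their $p+q$ components. To do so, treat a required residue $a$ by putting $d=\gcd(a,N)$ and taking the component to be $d$ times a prime congruent to $a/d$ modulo $N/d$. By the prime number theorem for arithmetic progressions, these primes can be taken distinct, with the ratios of the components as near as we please to any given positive ratios. The congruences ensure that $My$ and $M'v$ are integral.

For a prime $\ell$, call a vertex *active* if its weight, $v_i$ or $y_j$, is not divisible by $\ell$. The inactive vertices are at most $\delta$ rows and $\delta$ columns if $\ell\mid N$, and at most one vertex otherwise. In both cases the active vertices induce a nonempty connected graph. Also, every inactive vertex has an active neighbor. When $\ell\mid N$ this is because every vertex has degree greater than $\delta$, since otherwise deleting its neighbors would disconnect $G$.

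Now consider the map $X\mapsto(Xy,X'v)$ on integer matrices $X$ supported on $G$. It takes values in

$$H=\{(z,w)\in\mathbb Z^{p+q}:v'z=w'y\},$$

a direct summand of rank $p+q-1$. Modulo $\ell$, a linear form $\alpha'z-\beta'w$ vanishes on the image exactly when $\alpha_iy_j=\beta_jv_i$ for all edges $ij$. These equations make $(\alpha,\beta)$ a multiple of $(v,y)$ on the active vertices, and zero on the others. So the map has rank $p+q-1$ modulo every prime, and its image is all of $H$.

The point $\big((M-E)y,\,(M-E)'v\big)$ lies in $H$. Let $X$ be mapped to it. Then $D=E+X$ satisfies $Dy=My$ and $D'v=M'v$, and by (4) it solves Problem II. This proves Theorem 7.

*Remark:* For $1\leqq\delta<r$, the hypothesis on $G$ holds if $\delta+1$ whole rows and $\delta+1$ whole columns are left free. The hypothesis is claimed only to be sufficient; Theorem 4 gives the exact condition when every entry is free.
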